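# Distributed Linear Quadratic Tracking Control with a Static Gain: Growth Exponents of the Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the cost tolerance can be made in the tracking problem of Jiao, Trentelman and Camlibel, where identical followers on an undirected graph share one static diffusive gain and the initial error ranges over a ball. We fix positive definite weights and a stabilizable agent without eigenvalues in the open right half-plane, whose largest Jordan block on the imaginary axis has size $\nu\ge1$. The condition number $\kappa$ of the grounded Laplacian is arbitrary, while its largest eigenvalue stays between two positive constants. We construct a gain with worst-case cost $O(\kappa^{\alpha_\nu})$, where $\alpha_\nu=\frac{\nu-1}{\nu+1}$ for $\nu\le3$ and $\alpha_\nu=\frac{\nu-2}{\nu-1}$ for $\nu\ge3$. If the agent has a single input, or if $\nu\le3$, this gain is optimal up to a constant factor on every such network. The bound guaranteed by the known Riccati design is at least of order $\kappa^{1-1/(2\nu)}$. For single-input agents with $\nu\ge2$, every gain whose network modes have a common quadratic Lyapunov function also misses the optimum by a power of $\kappa$.

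## 1. Introduction

Leader-follower networks, such as platoons and formations, are often controlled by diffusive laws, since these require the design of only one small gain matrix. The network multiplies this gain by each eigenvalue of its grounded Laplacian. The ratio $\kappa$ of the extreme eigenvalues is large when few followers observe the leader. For a path of $N$ followers it is of order $N^2$. It therefore matters how the achievable performance deteriorates with $\kappa$.

Many design methods for the gain are available. In Tuna (2008) and Zhang et al. (2011), synchronizing gains were derived from a Riccati equation. Suboptimal designs for a global quadratic cost were given in Borrelli and Keviczky (2008), Jiao et al. (2020) and Kumar and Jain (2022). Our starting point is Jiao et al. (2019), where one Riccati inequality yields a tracking gain together with a cost bound valid on a ball of initial errors. That condition is sufficient, and its distance from the best possible bound was not determined.

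A second line of work concerns limitations in large networks. In Bamieh et al. (2012) and Lin et al. (2012), scaling laws were obtained for the $H_2$ performance of single and double integrators on lattices and paths. In Tegling et al. (2023), it was shown that a fixed gain for three or more integrators loses stability as the relevant smallest graph eigenvalue tends to zero. To our knowledge, the growth of the optimal worst-case cost, with the gain redesigned for each network, has not been determined for general agents with eigenvalues on the imaginary axis.

In this paper we take positive definite weights, keep the largest graph eigenvalue between two positive constants, and fix a stabilizable agent without exponentially unstable modes. Let $\nu\ge1$ be the size of its largest Jordan block on the imaginary axis, and put

$$\alpha_\nu=\frac{\nu-1}{\nu+1}\quad(\nu\le3),\qquad \alpha_\nu=\frac{\nu-2}{\nu-1}\quad(\nu\ge3).$$

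The first values are $0,\frac13,\frac12,\frac23,\frac34$. We prove the following.

1. An explicit gain has worst-case cost $O(\kappa^{\alpha_\nu})$. Like the Riccati gain, it uses only the two extreme graph eigenvalues.
2. For single-input agents, and for all agents with $\nu\le3$, a matching lower bound holds for every gain on every such network.
3. The bound of Jiao et al. (2019) is at least of order $\kappa^{1-1/(2\nu)}$. For single-input agents with $\nu\ge2$, any gain with a Lyapunov matrix common to all modes has actual cost at least of order $\kappa^{1-1/(2\nu-2)}$. This class includes the Riccati gains of Tuna (2008) and Zhang et al. (2011).

For double integrators on a path, the optimal cost is thus of order $N^{2/3}$, whereas the Riccati bound is at least of order $N^{3/2}$. For multi-input agents with $\nu\ge4$ we obtain two different exponents as bounds, and show that each is attained in some cases.

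Section 2 collects preliminary facts and Section 3 states the problem. Section 4 contains the lower bounds, the design and the comparison with earlier designs. An example follows in Section 5, and Section 6 gives conclusions.

### Notation

The imaginary unit is $\mathrm i$, and $\|\cdot\|$ is the Euclidean or spectral norm. The norm $\|\cdot\|_2$ is that of $L^2(0,\infty)$, or that of $L^2$ on the imaginary axis with measure $d\omega/2\pi$. A hat denotes the Laplace transform. A *Lyapunov matrix* of $H$ is a matrix $P>0$ with $H^\top P+PH<0$.

We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$, where $C$ depends only on the agent, the weights and the interval in Assumption 2 below. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

## 2. Preliminaries

### 2.1 Graph Theory

Let $L$ be the Laplacian of a connected simple undirected graph on $N$ nodes with adjacency matrix $[a_{ij}]$. Let $G=\operatorname{diag}(g_1,\dots,g_N)\ge0$ be nonzero. The *grounded Laplacian* $\Gamma=L+G$ is positive definite (Hong et al., 2006). We denote its eigenvalues by $\lambda_1\le\dots\le\lambda_N$ and set

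$$\kappa=\lambda_N/\lambda_1,\qquad \varepsilon=1/\kappa .$$

### 2.2 Three Facts on Linear Systems

The first fact is a Bernstein-type inequality. It shows that slow, weakly damped signals have large energy.

**Lemma 1.** *Let $q$ be a complex polynomial of degree $d\ge1$ whose zeros satisfy $-\sigma\le\operatorname{Re}s_j<0$ and $|s_j|\le\rho$. If $q(d/dt)f=0$, then for all $k\ge0$,*

$$|f^{(k)}(0)|^2\le2d\sigma\big((2d+1)\rho\big)^{2k}\|f\|_2^2 .$$

**Proof.** On the solution space, with the $L^2$ inner product, let $Df=\dot f$ and $Ef=f(0)$. Integration by parts gives $D+D^*=-E^*E$. Taking traces, $\|E\|^2=2\sum_j|\operatorname{Re}s_j|\le2d\min(\sigma,\rho)$.

In a Schur basis, $D$ has diagonal entries $s_j$, and its strictly upper triangular part is that of $-E^*E$. This part has Frobenius norm at most $\|E\|^2$. Hence $\|D\|\le(2d+1)\rho$, and the claim follows from $f^{(k)}(0)=ED^kf$. $\square$

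The second fact is the known necessity of the circle criterion, see Shorten and Narendra (2003).

**Lemma 2.** *Let $B$ be a real column and $F$ a real row. If the real matrices $H$ and $H'=H+BF$ have a common Lyapunov matrix, then $\det(sI-H')/\det(sI-H)$ has positive real part for $\operatorname{Re}s\ge0$.*

**Proof.** The quotient is $1-F(sI-H)^{-1}B$. Its real part at $s=\mathrm i\omega$ is

$$1+FH(\omega^2I+H^2)^{-1}B=\frac{\det(\omega^2I+H'H)}{\det(\omega^2I+H^2)} .$$

The common Lyapunov matrix also serves for $H^{-1}$, and hence for $H'+\omega^2H^{-1}$. So this real part never vanishes. It tends to $1$ at infinity, and the minimum principle completes the proof. $\square$

**Lemma 3** (Wonham, 1985, Theorem 1.2). *If $(A,B)$ is controllable, then a change of state coordinates and a substitution $u=Vv$ bring $\dot x=Ax+Bu$ into the form*

$$\dot x_k=A_kx_k+B_{kk}v_k+\sum_{l>k}B_{kl}v_l,\qquad k=1,\dots,\ell,$$

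*where the inputs $v_k$ are scalar and each pair $(A_k,B_{kk})$ is controllable.*

## 3. Problem Formulation

The leader and the followers are

$$\dot x_r=Ax_r,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,$$

with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The followers apply

$$u_i=K\sum_ja_{ij}(x_i-x_j)+Kg_i(x_i-x_r).$$

In terms of the stacked errors $e_i=x_i-x_r$, this is $u=(\Gamma\otimes K)e$. The cost is

$$J(K)=\int_0^\infty e^\top(\Gamma\otimes Q)e+u^\top(I_N\otimes R)u\;dt .$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q>0$ and $R>0$. The eigenvalues of $A$ lie in the closed left half-plane, and the largest Jordan block on the imaginary axis has size $\nu\ge1$.

**Assumption 2.** The graph is as in Section 2.1, and $\lambda_N$ lies in a fixed compact subinterval of $(0,\infty)$.

For $N\ge2$, the condition on $\lambda_N$ holds whenever the degrees and the $g_i$ are bounded.

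**Definition 1.** The gain $K$ achieves *tracking consensus* if $e(t)\to0$ for every $e(0)$. In that case we put $\mathcal J(K)=\max_{\|e(0)\|\le1}J(K)$, and otherwise $\mathcal J(K)=\infty$. The *optimal cost* is $\mathcal J^*=\inf_K\mathcal J(K)$.

Jiao et al. (2019) ask for tracking consensus with $J(K)<\gamma$ whenever $\|e(0)\|\le r$. This is possible exactly when $\gamma/r^2>\mathcal J^*$. Their method chooses $0<c<2/\lambda_N$ and $P>0$ with

$$A^\top P+PA-\theta PBR^{-1}B^\top P+\lambda_NQ<0,\qquad \theta=\min_{i\in\{1,N\}}(2c\lambda_i-c^2\lambda_i^2). \tag{1}$$

They show that $K=-cR^{-1}B^\top P$ solves the problem if $\gamma/r^2>\|P\|$, and they recommend $c=2/(\lambda_1+\lambda_N)$.

**Problem 1.** Determine the order of $\mathcal J^*$ as a function of $\kappa$, and find a gain that attains it.

To decouple the problem, put $F=\lambda_NK$ and $\mu_i=\lambda_i/\lambda_N\in[\varepsilon,1]$, and define

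$$H_\mu=A+\mu BF,\qquad S_\mu=\int_0^\infty\|e^{H_\mu t}\|^2dt,\qquad T_\mu=\int_0^\infty\|\mu Fe^{H_\mu t}\|^2dt .$$

An orthogonal diagonalization of $\Gamma$ splits the error system into the modes $\dot x=H_{\mu_i}x$, with weights $\lambda_iQ+\mu_i^2F^\top RF$. Thus $K$ achieves tracking consensus if and only if all $H_{\mu_i}$ are Hurwitz, and then

$$\mathcal J(K)\asymp\max_i\big(\mu_iS_{\mu_i}+T_{\mu_i}\big). \tag{2}$$

## 4. Cost Bounds and Control Design for Leader-Follower Multi-Agent Systems

Let $\delta$ denote the size of the feedback acting on the weakest mode $\mu=\varepsilon$. Both the lower and the upper bounds will come from the three terms

$$\kappa\delta,\qquad \kappa^{-1}\delta^{-\nu},\qquad \delta^{2-\nu}.$$

They represent the input cost of the strongest mode, the state cost of the weakest mode, and the state cost of the strongest mode.

### 4.1 Lower Bounds

Throughout this subsection, $K$ achieves tracking consensus and

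$$\delta=\varepsilon(1+\|F\|).$$

We fix an eigenvalue $\mathrm i\omega_0$ of $A$ with a Jordan block of size $\nu$, and a closed disc around it that contains no other eigenvalue of $A$.

**Lemma 4.** *We have $\mathcal J(K)\gtrsim1+\|F\|=\kappa\delta$.*

**Proof.** The cost matrix $Y$ of the mode $\mu=1$ satisfies $\|Y\|\le\mathcal J(K)$ and $H_1^\top Y+YH_1+\lambda_NQ+F^\top RF=0$. Therefore $1+\|F\|^2\lesssim\|Y\|\,\|H_1\|\lesssim\mathcal J(K)(1+\|F\|)$. $\square$

A stabilizing perturbation can split an imaginary eigenvalue only by the square root of its size, and essentially along the axis. This phenomenon is known from Burke and Overton (1992). The next lemma converts it into a cost estimate.

**Lemma 5.** *Let $\delta$ be smaller than a suitable constant, and let $\mathrm i\omega_0+s_j$ be the eigenvalues of $H_\varepsilon$ in the disc. Then*

$$\Big|\sum_js_j\Big|\lesssim\delta,\qquad |\operatorname{Re}s_j|\lesssim\delta,\qquad |s_j|\lesssim\sqrt\delta, \tag{3}$$

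*and $S_\varepsilon\gtrsim\delta^{-\nu}$.*

**Proof.** Let $\Pi$ and $\Pi_0$ be the spectral projections of $H_\varepsilon$ and $A$ for the disc. Since $H_\varepsilon=A+O(\delta)$, we have $\Pi=\Pi_0+O(\delta)$. Thus $(H_\varepsilon-\mathrm i\omega_0I)\Pi$ is within $O(\delta)$ of a fixed nilpotent matrix. Taking the traces of this matrix and of its square gives $\sum s_j=O(\delta)$ and $\sum s_j^2=O(\delta)$. All $\operatorname{Re}s_j$ are negative, so each is $O(\delta)$. Moreover,

$$\sum|s_j|^2=2\sum(\operatorname{Re}s_j)^2-\operatorname{Re}\sum s_j^2\lesssim\delta .$$

This proves (3).

Each entry of $e^{(H_\varepsilon-\mathrm i\omega_0I)t}\Pi$ solves $q(d/dt)f=0$, where $q(s)=\prod_j(s-s_j)$. The derivative of order $\nu-1$ of this matrix at $t=0$ equals $(A-\mathrm i\omega_0I)^{\nu-1}\Pi_0+O(\delta)$, which is bounded away from zero. Lemma 1 gives $1\lesssim\delta\cdot\delta^{\nu-1}S_\varepsilon$. $\square$

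With a single input, all but at most two of these slow poles persist in the strongest mode, although its gain is $\kappa$ times larger.

**Lemma 6.** *Let $m=1$ and let $\delta$ be smaller than a suitable constant.*

*(a) If $\nu\ge3$, then $S_1\gtrsim\delta^{2-\nu}$.*

*(b) If $\nu\ge2$ and $H_\varepsilon,H_1$ have a common Lyapunov matrix, then $S_1\gtrsim\delta^{3-2\nu}$.*

**Proof.** The controllable subspace is invariant under every $H_\mu$ and contains the generalized eigenspace of $\mathrm i\omega_0$. Restricting to it, we may assume that $(A,B)$ is in controller canonical form. Then $\mathrm i\omega_0$ has algebraic multiplicity $\nu$.

If (a) or (b) failed, there would be a sequence of pairs $(\varepsilon,F)$ with $\delta\to0$ along which the ratio of the two sides tends to zero. It therefore suffices to prove the bound along a subsequence of any sequence with $\delta\to0$. Constants in this proof may depend on the subsequence.

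*Step 1: small poles of the strongest mode.* The polynomial $p_\mu(s)=\det((s+\mathrm i\omega_0)I-H_\mu)$ is affine in $\mu$. Write $p_0=s^\nu a_0$ and $p_\varepsilon=qa_1$, with $q$ as in the proof of Lemma 5. Coprime monic factors depend analytically on their product, so $a_1=a_0+O(\delta)$. Since $\varepsilon\le\delta$,

$$\varepsilon p_1=p_\varepsilon-(1-\varepsilon)p_0=a_1\,(q-s^\nu g),\qquad g=(1-\varepsilon)\frac{a_0}{a_1}=1+O(\delta), \tag{4}$$

uniformly on a fixed disc around $0$.

Let $\rho=\max_j|s_j|$, so that $0<\rho\lesssim\sqrt\delta$. Along a subsequence, $\rho^{-\nu}q(\rho z)$ converges to a monic polynomial $q_\infty(z)$. Its zeros $z_j$ lie in the closed left half-plane and satisfy $\max|z_j|=1$. Locally uniformly,

$$\Phi(z):=\rho^{-\nu}q(\rho z)-z^\nu g(\rho z)\;\longrightarrow\;\Phi_\infty(z):=q_\infty(z)-z^\nu .$$

The coefficients of $z^{\nu-1}$ and $z^{\nu-2}$ in $q_\infty$ cannot both vanish. Indeed, $\sum z_j=0$ would make all $z_j$ imaginary, and $\sum z_j^2=0$ would then make them zero. Hence $\Phi_\infty$ has degree $\nu-1$ or $\nu-2$.

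Fix a circle $\mathcal C$ centered at $0$ that encloses all zeros of $\Phi_\infty$. By Rouché's theorem and (4), $p_1$ eventually has exactly $\deg\Phi_\infty$ zeros inside $\rho\,\mathcal C$. We call them the *small zeros*. Their moduli are $O(\rho)$.

*Step 2: their real parts are $O(\delta)$.* This is clear if $\rho/\delta$ is bounded. Otherwise, pass to a subsequence with $\delta/\rho\to0$ and put

$$\tilde\Phi(z)=\prod_j\big(z-\mathrm i\operatorname{Im}s_j/\rho\big)-z^\nu .$$

By (3), $\Phi-\tilde\Phi=O(\delta/\rho)$ locally uniformly, and so the same holds for the derivatives. Both functions are bounded away from zero on $\mathcal C$. The sum of the zeros of $\Phi$ inside $\mathcal C$ is $\frac1{2\pi\mathrm i}\oint_{\mathcal C}z\Phi'/\Phi\,dz$. It therefore differs by $O(\delta/\rho)$ from the corresponding sum for $\tilde\Phi$.

The latter sum is imaginary, because $\mathrm i^{-\nu}\tilde\Phi(\mathrm iy)$ is a real polynomial in $y$. Thus the real parts of the small zeros add up to $O(\delta)$. They are all negative, since $H_1$ is Hurwitz, so each is $O(\delta)$.

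*Step 3: the case of a common Lyapunov matrix.* In case (b), Lemma 2 gives $\operatorname{Re}(p_1/p_\varepsilon)>0$ on the right half-plane. By (4), $\operatorname{Re}(\Phi_\infty/q_\infty)\ge0$ on the open right half-plane. If $\deg\Phi_\infty=\nu-2$, this quotient behaves at infinity like a nonzero multiple of $z^{-2}$, whose real part is negative on some ray in that half-plane. So $\deg\Phi_\infty=\nu-1$, that is, $\sum s_j/\rho$ has a nonzero limit. By (3), $\rho\lesssim\delta$. There are then $\nu-1$ small zeros, all of modulus $O(\delta)$.

*Step 4: the cost.* Let $q_1$ be the monic polynomial formed from $d$ small zeros, where $d=\nu-2$ in case (a) and $d=\nu-1$ in case (b). Let $f$ solve $q_1(d/dt)f=0$ with $f^{(d-1)}(0)=1$ and all lower derivatives zero. Put $y=e^{\mathrm i\omega_0t}f$.

The vector $(y,\dot y,\dots,y^{(n-1)})^\top$ is a complex solution of $\dot x=H_1x$ with bounded initial value. Hence $\|f\|_2^2\lesssim S_1$. Lemma 1 now gives $1\lesssim\delta\cdot\delta^{\nu-3}S_1$ in case (a), and $1\lesssim\delta\cdot\delta^{2(\nu-2)}S_1$ in case (b). $\square$

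### 4.2 Design of the Gain

The estimates (3) suggest spreading the slow poles over a frequency range of order $\sqrt\delta$, with damping only of order $\delta$. We first do this for a controllable single-input pair $(A,B)$ of order $n$ with

$$a(s)=\det(sI-A)=\prod_j(s-\mathrm i\omega_j)^{\nu_j},\qquad \omega_1<\omega_2<\cdots,$$

where $\nu_j\le\nu$ and $\nu\ge2$. For small $\rho>0$, choose the following $n-1$ distinct real nodes $\xi_l$:

- the *midpoints* $(\omega_j+\omega_{j+1})/2$;
- for each $j$, the *cluster nodes* $\omega_j+\rho(2k-\nu_j)$, $k=1,\dots,\nu_j-1$.

The nodes are symmetric about $0$, so $b(s)=\prod_l(s-\mathrm i\xi_l)$ is real. By controllability, there is a unique real row $F_\rho$ with

$$F_\rho\operatorname{adj}(sI-A)B=-\big(b(s)+b'(s)\big), \tag{5}$$

and $F_\rho$ is bounded as $\rho\to0$. For $h>0$, the matrix $A+hBF_\rho$ has characteristic polynomial $p=a+h(b+b')$. Define

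$$X(s)=(sI-A-hBF_\rho)^{-1},\qquad U(s)=hF_\rho X(s),$$

$$Z=\frac pb,\qquad \psi_0=\frac1Z,\qquad \psi_l=\frac{\psi_0}{s-\mathrm i\xi_l},\qquad W=h\sum_{l=1}^{n-1}|\psi_l| .$$

The analysis uses the classical Foster expansion: $Z$ turns out to be the impedance of a lossless circuit in series with a resistor.

**Lemma 7.** *There are constants $\rho_0\in(0,1]$ and $C_0\ge1$ such that, for $\rho\le\rho_0$ and $h\ge C_0\rho^2$, the matrix $A+hBF_\rho$ is Hurwitz and, on the imaginary axis,*

$$\|X\|\lesssim|\psi_0|+(1+h^{-1})\rho^{2-\nu}W,\qquad \|U\|\lesssim h|\psi_0|+W, \tag{6}$$

$$|\psi_0|\le\frac1h,\qquad \|\psi_0\|_2^2=\frac1{2h},\qquad \|W\|_2\lesssim1 . \tag{7}$$

**Proof.** The zeros of $a$ sum to zero, as do those of $b$. Hence

$$\frac ab=s+\sum_l\frac{c_l}{s-\mathrm i\xi_l},\qquad c_l=\frac{a(\mathrm i\xi_l)}{b'(\mathrm i\xi_l)}=-\frac{\prod_j(\xi_l-\omega_j)^{\nu_j}}{\prod_{k\ne l}(\xi_l-\xi_k)}\in\mathbb R .$$

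At a cluster node, $c_l=O(\rho^2)$. At a midpoint $\xi$, the limit of $c_l$ as $\rho\to0$ is $-\prod_j(\xi-\omega_j)/\prod_{\xi'}(\xi-\xi')$, where $\xi'$ runs over the other midpoints. This limit is positive, since the numerator has one more negative factor than the denominator. For suitable $\rho_0$ and $C_0$ we therefore have

$$Z(s)=s+h+\sum_l\frac{w_l}{s-\mathrm i\xi_l},\qquad w_l=c_l+h\ge\frac h2, \tag{8}$$

with $w_l\asymp h$ at cluster nodes and $w_l\asymp1+h$ at midpoints. Thus $\operatorname{Re}Z\ge h$ on the closed right half-plane outside the nodes. At the nodes, $p(\mathrm i\xi_l)=w_lb'(\mathrm i\xi_l)\neq0$. So $p$ is Hurwitz and $|\psi_0|\le1/h$.

The functions $\psi_0$ and $\sqrt{w_l}\,\psi_l$ are the Laplace transforms of the solution of

$$\dot y=-hy-\sum_l\sqrt{w_l}\,z_l,\qquad \dot z_l=\mathrm i\xi_lz_l+\sqrt{w_l}\,y$$

that starts at the first unit vector $\mathbf e_1$. The matrix $M$ of this system has characteristic polynomial $p$ and satisfies $M+M^*=-2h\,\mathbf e_1\mathbf e_1^*$. The controllability Gramian of $(M,\mathbf e_1)$ is therefore $I/(2h)$. This gives $\|\psi_0\|_2^2=1/(2h)$ and $\|\psi_l\|_2^2=1/(2hw_l)\le h^{-2}$, which proves (7).

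For a matrix polynomial $\Theta$ of degree at most $n-1$, with coefficient $\Theta_{n-1}$ of $s^{n-1}$, partial fraction expansion of $\Theta/b$ gives

$$\frac\Theta p=\Theta_{n-1}\psi_0+\sum_l\frac{\Theta(\mathrm i\xi_l)}{b'(\mathrm i\xi_l)}\,\psi_l . \tag{9}$$

For $X$, take $\Theta=\operatorname{adj}(sI-A-hBF_\rho)$. Here $\Theta_{n-1}=I$. Since $BF_\rho$ has rank one, $\Theta$ is affine in $h$, and its coefficients are $O(1+h)$. Also $|b'(\mathrm i\xi_l)|\gtrsim\rho^{\nu-2}$. The first bound in (6) follows.

For $U$, the rank-one inversion formula gives $\Theta=hF_\rho\operatorname{adj}(sI-A)$. Apply this row to the basis $B,AB,\dots,A^{n-1}B$, using (5) and the identity $\operatorname{adj}(sI-A)A=s\operatorname{adj}(sI-A)-a(s)I$. We obtain

$$\|\Theta(s)\|\lesssim h\big(|b(s)+b'(s)|+|a(s)|\big)\quad\text{for bounded }s. \tag{10}$$

At $s=\mathrm i\xi_l$ the right side is $h(1+|c_l|)|b'(\mathrm i\xi_l)|$. Since $\Theta_{n-1}=O(h)$, (9) yields the second bound in (6). $\square$

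To combine several inputs, we must keep the blocks in Lemma 3 from resonating with one another. The next lemma locates the resonances. Let $\Delta(\omega)$ be the distance from $\omega$ to a fixed finite set containing all $\omega_j$.

**Lemma 8.** *After decreasing $\rho_0$ and increasing $C_0$, there is a constant $C_1\ge1$ with the following property. Let*

$$\Omega=\big\{\omega:\ \Delta(\omega)/\rho\in[C_1^{-1},C_1]\ \text{ or }\ \Delta(\omega)/\sqrt h\in[C_1^{-1},C_1]\big\}.$$

*For almost all $\omega\notin\Omega$, we have $\|U(\mathrm i\omega)\|\lesssim1$ and $W(\mathrm i\omega)\lesssim1+\rho^2/\Delta(\omega)^2$.*

**Proof.** We have $W=h|Z|^{-1}\sum_l|\omega-\xi_l|^{-1}$. By (6) and (7), both claims hold wherever $W\lesssim1$. Since $|Z|\ge h$, this is the case at any fixed positive distance from the nodes. It is also the case in a small fixed neighborhood of a midpoint $\xi_l$. There the $l$th term dominates (8), so that $|Z|\gtrsim(1+h)/|\omega-\xi_l|$.

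It remains to treat $\omega=\omega_j+x$, where $\nu_j\ge2$ and $\Delta=|x|$ is below a small constant. Put

$$\chi(x)=\sum_{k=1}^{\nu_j-1}\frac1{x-\rho(2k-\nu_j)} .$$

Then $Z=a/b-\mathrm ih\chi+O(h)$. Together with $|Z|\ge h$, this gives

$$|Z|\gtrsim\big|\,|a/b|-h|\chi|\,\big|. \tag{11}$$

Take $C_1\ge2\nu$. For $\omega\notin\Omega$, every cluster node is then at distance at least $\Delta/2$ from $\omega$. Hence $\sum_l|\omega-\xi_l|^{-1}\lesssim1/\Delta$ and $|a/b|\lesssim\Delta$. There are two cases.

If $\Delta>C_1\rho$, then $|a/b|\asymp\Delta$ and $|\chi|\asymp1/\Delta$. Since $\Delta/\sqrt h\notin[C_1^{-1},C_1]$, for large $C_1$ one term in (11) is at least twice the other. Thus $|Z|\gtrsim h/\Delta$ and $W\lesssim1$.

If $0<\Delta<\rho/C_1$, write $\chi(x)=\rho^{-1}\chi_1(x/\rho)$. The fixed odd rational function $\chi_1$ has negative derivative away from its poles, so it has a simple pole or a simple zero at $0$. For large $C_1$ it follows that $|\chi|\gtrsim\Delta/\rho^2$. For large $C_0$ we then have $h|\chi|\ge2|a/b|$, so $|Z|\gtrsim h\Delta/\rho^2$. This gives $W\lesssim\rho^2/\Delta^2$ and $|a/p|\lesssim\rho^2/h$. Finally, (10) and $h(b+b')=p-a$ give

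$$\|U\|\lesssim1+(1+h)|a/p|\lesssim1 . \qquad\square$$

We now return to a general agent satisfying Assumption 1.

**Lemma 9.** *If $\nu=1$, there is a gain with $\mathcal J(K)\lesssim1$. If $\nu\ge2$, then for each $\delta\in(0,1]$ there is a gain with*

$$\mathcal J(K)\lesssim\kappa\delta+\kappa^{-1}\delta^{-\nu}+\delta^{2-\nu}. \tag{12}$$

*These gains depend on the network only through $\lambda_1$ and $\lambda_N$.*

**Proof.** Block diagonalize $A$ into a Hurwitz part and a part with imaginary spectrum, and let $F$ vanish on the former. The Hurwitz part adds only $O(1+T_\mu)$ to $S_\mu$. So we may assume that $A$ has imaginary spectrum and that $(A,B)$ is controllable. Consider a mode $\mu\in[\varepsilon,1]$ with a unit initial state.

*Case $\nu=1$.* Choose coordinates in which $A$ is skew-symmetric, and take the standard gain $F=-B^\top$ for neutrally stable agents (see Tuna, 2009). Then $\frac d{dt}\|x\|^2=-2\mu\|B^\top x\|^2$, so $\|B^\top x\|_2^2\le1/(2\mu)$. Write

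$$\dot x=(A-BB^\top)x+(1-\mu)BB^\top x .$$

Since $A-BB^\top$ is Hurwitz, we get $S_\mu\lesssim1/\mu$. In particular, $H_\mu$ is Hurwitz. Also $T_\mu\lesssim\mu$, and (2) gives the claim.

*Case $\nu\ge2$.* Use the form in Lemma 3. Each $A_k$ is cyclic and a direct summand of $A$, so its eigenvalues have multiplicity at most $\nu$. Let $\Delta(\omega)$ be the distance from $\mathrm i\omega$ to the spectrum of $A$. Choose $\rho_0,C_0,C_1$ valid for all blocks, and fix $\tau>\max(C_1^2,C_0,1/\rho_0)$. Define $F$ by

$$v_k=\kappa\delta\,\tau^{2k}F^{(k)}_{\rho_k}x_k,\qquad \rho_k=\tau^{-k}\sqrt\delta, \tag{13}$$

where $F^{(k)}_\rho$ is the row (5) for $(A_k,B_{kk})$.

In mode $\mu$, block $k$ has the parameters $\rho_k$ and $h_k=\tau^{2k}h$, where $h=\mu\kappa\delta\ge\delta$. Lemmas 7 and 8 apply to every block. The closed loop is block triangular, and hence Hurwitz. With $\Lambda=(1+h^{-1})\delta^{1-\nu/2}$, Lemma 7 gives

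$$\|X_k\|_2\lesssim\Lambda,\qquad \|U_k\|_2^2\lesssim1+h,\qquad \|W_k\|_2\lesssim1 .$$

Consecutive members of the list $\rho_\ell<\dots<\rho_1<\sqrt{h_1}<\dots<\sqrt{h_\ell}$ have ratio at least $\tau$. The resonance sets $\Omega_k$ are therefore pairwise disjoint, and $\Delta\gtrsim\sqrt\delta$ on each of them. By Lemma 8 and (6),

$$\|X_k\|\lesssim\Lambda\quad\text{and}\quad\|U_k\|\lesssim1\qquad\text{on }\Omega_l,\ l\ne k. \tag{14}$$

In mode $\mu$, the states and the applied inputs satisfy $\hat x_k=X_k\zeta_k$ and $\hat v_k=U_k\zeta_k$, where $\zeta_k=x_k(0)+\sum_{l>k}B_{kl}\hat v_l$. Backward induction on $k$ gives

$$\|\zeta_k\|\lesssim\prod_{l>k}(1+\|U_l\|)\lesssim1+\sum_{l>k}\mathbf 1_{\Omega_l}W_l .$$

The second inequality holds because each frequency lies in at most one $\Omega_l$. Using (14), we obtain

$$\|\hat x_k\|\lesssim\|X_k\|+\Lambda\sum_lW_l,\qquad |\hat v_k|\lesssim\|U_k\|+\sum_lW_l$$

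almost everywhere on the imaginary axis. By Parseval's identity,

$$S_\mu\lesssim(1+h^{-2})\delta^{2-\nu},\qquad T_\mu\lesssim1+h .$$

Since $\mu\le1$, $\mu h^{-2}\le\kappa^{-1}\delta^{-2}$ and $h\le\kappa\delta$, (12) follows from (2). $\square$

### 4.3 The Optimal Cost

Combining the two preceding subsections gives the main result.

**Theorem 10.** *Under Assumptions 1 and 2,*

$$\kappa^{\frac{\nu-1}{\nu+1}}\lesssim\mathcal J^*\lesssim\kappa^{\alpha_\nu}.$$

*The upper bound is achieved by the gain of Lemma 9, with $\delta=\kappa^{\alpha_\nu-1}$ if $\nu\ge2$. If $m=1$ or $\nu\le3$, then*

$$\mathcal J^*\asymp\kappa^{\alpha_\nu}.$$

*The constants do not depend on $N$ or on the graph.*

**Proof.** For $\nu=1$ the upper bound is in Lemma 9. For $\nu\ge2$ and $\delta=\kappa^{\alpha_\nu-1}$, the three terms in (12) have exponents

$$\alpha_\nu,\qquad \nu(1-\alpha_\nu)-1,\qquad (\nu-2)(1-\alpha_\nu).$$

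The last two are at most $\alpha_\nu$, because $\alpha_\nu=\max\{\frac{\nu-1}{\nu+1},\frac{\nu-2}{\nu-1}\}$.

For the lower bounds, let $K$ achieve tracking consensus and put $\delta=\varepsilon(1+\|F\|)$. If $\delta$ is not small enough for Lemmas 5 and 6, then Lemma 4 gives $\mathcal J(K)\gtrsim\kappa$. Otherwise, (2), Lemmas 4 and 5, and the weighted arithmetic-geometric mean inequality give

$$\mathcal J(K)\gtrsim\kappa\delta+\kappa^{-1}\delta^{-\nu}\ge\kappa^{\frac{\nu-1}{\nu+1}} .$$

If $m=1$ and $\nu\ge3$, Lemma 6(a) also gives

$$\mathcal J(K)\gtrsim\kappa\delta+\delta^{2-\nu}\ge\kappa^{\frac{\nu-2}{\nu-1}}.\qquad\square$$

The next theorem compares this with earlier designs. Both of its exponents are strictly larger than $\alpha_\nu$.

**Theorem 11.** *Let Assumptions 1 and 2 hold.*

*(a) For every $c\in(0,2/\lambda_N)$, every solution $P>0$ of (1) satisfies $\|P\|\gtrsim\kappa^{1-\frac1{2\nu}}$. For $c=2/(\lambda_1+\lambda_N)$, the gain $K=-cR^{-1}B^\top P$ also has actual cost $\mathcal J(K)\gtrsim\kappa^{1-\frac1{2\nu}}$.*

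*(b) Let $m=1$ and $\nu\ge2$. If $A+\lambda_1BK$ and $A+\lambda_NBK$ have a common Lyapunov matrix, then $\mathcal J(K)\gtrsim\kappa^{1-\frac1{2\nu-2}}$.*

**Proof.** (a) Put $\beta=\|B^\top PB\|$, and note that $0<\theta\le2c\lambda_1<4/\kappa$. Apply $u=-\theta R^{-1}B^\top Px$ to $\dot x=Ax+Bu$, with $x(0)=Bv$ and $v$ a complex unit vector. By (1), the closed loop is stable and

$$\int_0^\infty\lambda_Nx^*Qx+\theta^{-1}u^*Ru\;dt\le\beta .$$

Thus $\|x\|_2^2\lesssim\beta$ and $\|u\|_2^2\lesssim\beta/\kappa$.

The function $\Xi(s)=(sI-A)^{-1}B$ has a pole of order $\nu$ at $\mathrm i\omega_0$. Indeed, the nonzero rows of $(A-\mathrm i\omega_0I)^{\nu-1}\Pi_0$ are left eigenvectors of $A$, and by stabilizability they do not annihilate $B$. Hence $\|\Xi(s)\|\gtrsim\sigma^{-\nu}$ at $s=\mathrm i\omega_0+\sigma$, $0<\sigma\le1$.

Choose $v$ with $\|\Xi(s)v\|=\|\Xi(s)\|$. From $\hat x=\Xi\,(v+\hat u)$ and the Cauchy–Schwarz inequality,

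$$1\le\frac{\|\hat x(s)\|}{\|\Xi(s)\|}+\|\hat u(s)\|\lesssim\sqrt{\beta/\sigma}\,\big(\sigma^\nu+\kappa^{-1/2}\big).$$

Taking $\sigma=\kappa^{-1/(2\nu)}$ gives $\beta\gtrsim\kappa^{1-1/(2\nu)}$, which proves the first claim. For the stated $c$ we have $c\lambda_N\ge1$, so $\|F\|\gtrsim\beta$. Lemma 4 then proves the second claim.

(b) As before, we may assume that $\delta$ is small. Lemmas 4 and 6(b) give $\mathcal J(K)\gtrsim\kappa\delta+\delta^{3-2\nu}\ge\kappa^{\frac{2\nu-3}{2\nu-2}}$. $\square$

**Remark 12.** For $\nu\ge4$ the single-input hypothesis in Theorem 10 cannot be dropped, and the smaller exponent $\frac{\nu-1}{\nu+1}$ does occur. Let $(A,\mathbf e_\nu)$ be a chain of $\nu$ integrators, let $F_\rho$ be its row (5), and take $B=I$. Consider networks with $\lambda_2/\lambda_N\ge\mu_0$ for a fixed $\mu_0>0$. Bounded-degree expanders with one follower observing the leader are examples with $\kappa\to\infty$. Put

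$$F=\kappa\delta\,\mathbf e_\nu F_\rho-I,\qquad \delta=\rho_0^2\kappa^{-2/(\nu+1)},\qquad \rho^2=\delta/C_0 .$$

The term $-I$ multiplies the state in mode $\mu$ by $e^{-\mu t}$ and adds $O(\mu^2S_\mu)$ to the input cost. By Lemma 7, the mode $\mu=\varepsilon$ costs $O(1+\kappa^{-1}\delta^{-\nu})$.

For $\operatorname{Re}s\ge\mu_0$ and $h=\mu\kappa\delta$, (8) gives $|Z|\ge h$ and $|Z-s|\lesssim h$, so $|p(s)|\gtrsim|s|^{\nu-1}(|s|+h)$. Hence $\|X(s)\|\lesssim1/|s|$ and $\|U(s)\|\lesssim h/(|s|+h)$. Parseval's identity on the line $\operatorname{Re}s=\mu$ shows that every other mode costs $O(1+\kappa\delta)$. Thus $\mathcal J^*\asymp\kappa^{(\nu-1)/(\nu+1)}$, with constants that also depend on $\mu_0$.

**Remark 13.** The stabilizable agents excluded by Assumption 1 are easy to treat at the level of exponents. If $A$ is Hurwitz, then $K=0$ has bounded cost. If $A$ has an eigenvalue in the open right half-plane, stability of $H_\varepsilon$ forces $\delta\gtrsim1$, and the proof of Lemma 4 gives $\mathcal J^*\gtrsim\kappa$. The Riccati design attains this order. Indeed, the recommended $c$ gives $\theta\asymp1/\kappa$, and $P_1/\theta$ solves (1) whenever $P_1$ solves it with $\theta$ replaced by $1$.

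## 5. Numerical Example

Consider a path of $N$ followers in which only the first observes the leader, with $g_1=1$. Then $\lambda_i=4\sin^2\frac{(2i-1)\pi}{4N+2}$ and $\kappa\asymp N^2$. For single-input agents, Theorems 10 and 11 give the following orders. The first row covers the agent used in the example of Jiao et al. (2019).

| Agent | Optimal cost | Cost with a common Lyapunov matrix | Riccati bound from (1) |
|---|---|---|---|
| Harmonic oscillator | $\asymp1$ | – | $\gtrsim N$ |
| Two integrators | $\asymp N^{2/3}$ | $\gtrsim N$ | $\gtrsim N^{3/2}$ |
| Three integrators | $\asymp N$ | $\gtrsim N^{3/2}$ | $\gtrsim N^{5/3}$ |
| Four integrators | $\asymp N^{4/3}$ | $\gtrsim N^{5/3}$ | $\gtrsim N^{7/4}$ |

To see the size of the constants, take

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=I_2,\qquad R=1,\qquad N=100 .$$

Here $\lambda_1\approx2.443\cdot10^{-4}$, $\lambda_N\approx3.999$ and $\kappa\approx16370$. With the best choice of $c$, the infimum of the solutions of (1) is

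$$P\approx\begin{pmatrix}32.2&127.9\\127.9&1031.3\end{pmatrix},\qquad \|P\|\approx1047 .$$

In our design $b(s)=s$. There is only one block, so we omit the constant factor $\tau^2$ in (13). This gives $K=-k\,(1\ \ 1)$ with $k=\kappa^{1/3}/\lambda_N\approx6.35$. The Lyapunov equation for the mode with eigenvalue $\lambda$ has the solution

$$Y(\lambda)=\frac{1+\lambda k^2}{2k}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\operatorname{diag}\Big(\lambda,\ \frac12+\frac1{2\lambda k^2}\Big).$$

Therefore

$$\|Y(\lambda)\|\le\frac1k+\lambda k+\max\Big\{\lambda,\ \frac12+\frac1{2\lambda k^2}\Big\}.$$

The right side is convex in $\lambda$. Evaluating it at $\lambda_1$ and $\lambda_N$ gives $\mathcal J(K)<52$. The guaranteed cost is thus reduced by a factor of more than twenty.

## 6. Conclusion

We have studied the smallest worst-case tracking cost achievable with a common static diffusive gain. Under Assumptions 1 and 2, it is of exact order $\kappa^{\alpha_\nu}$ for all single-input agents and for all agents with $\nu\le3$. An explicit gain attains this order by producing weakly damped slow poles, and it improves the Riccati bound by a power of $\kappa$ for every $\nu\ge1$. For single-input agents with $\nu\ge2$, no gain with a common quadratic Lyapunov function attains the optimal order.

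For multi-input agents with $\nu\ge4$, the optimal cost lies between the orders $\kappa^{(\nu-1)/(\nu+1)}$ and $\kappa^{(\nu-2)/(\nu-1)}$, and both occur. Its exact dependence on $B$ and on the interior graph eigenvalues remains open.
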